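\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\interior}{int}

\title{Penalties and Deviations: A simpler proof for\\ $\psi$-penalized solutions of games with scalar strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Reulke, Touati and El-Azouzi solve possibly infeasible generalized games with scalar strategies by taking limits of equilibria of penalized games. Their main theorem states that, at such a limit, a player's strategy has the highest utility among those of least penalty. It assumes lower semi-continuous constraints (the individual one may instead be a singleton at a point) and a convex penalty that is strictly convex on infeasible strategies. We give a simpler proof under the same assumptions. It tests the equilibria against one fixed deviation and reads both conclusions from one inequality, with no auxiliary lemma and no separate treatment of infeasible players.
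\end{abstract}

\section{Introduction}
In a generalized game \cite{Deb52}, the strategies a player may use depend on what the others play. If all players share one convex and compact constraint, a \textit{generalized Nash equilibrium} (GNE) exists under the usual continuity and concavity assumptions \cite{Ros65}. Individual constraints, however, can leave a player without any feasible strategy. For such games, Reulke, Touati and El-Azouzi \cite{RTE26} move the individual constraints into a penalty $\psi$, let its weight tend to infinity, and call the accumulation points of the resulting equilibria \textit{$\psi$-penalized solutions}. Their main theorem (Theorem~2 in \cite{RTE26}) explains what these points mean: each player first minimizes her penalty and then breaks ties by her utility. It is stated for scalar strategies, under lower semi-continuity conditions on the constraints and a strict convexity condition on the penalty.

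Penalization goes back to \cite{Cou43} and is an established way to compute GNEs (e.g., \cite{FK10, FL11, BP18}). Possibly infeasible limits of an augmented Lagrangian method are studied in \cite{KS16} through an auxiliary feasibility game. For a single decision maker, the selection of a minimizer by a vanishing second criterion is treated in \cite{Att96}. The additional difficulty in a game is that a player's constraints move with the strategies of the others. The proof in \cite{RTE26}, the only one we know, lets the deviations move as well. It rests on three lemmas and distinguishes whether the individual constraint is empty, a singleton or lower semi-continuous.

In this paper, we prove the same theorem with a deviation that does not move. We consider the interval of strategies whose penalty is at most that of the limit strategy. An interior point of this interval is an admissible deviation in all late games of the sequence, and it turns out to carry no penalty in them. The corresponding equilibrium inequality then gives the whole statement. Section~\ref{Sec: setting} recalls the model and Section~\ref{Sec: main} contains the proof. We illustrate it in Section~\ref{Sec: example} and compare it with earlier arguments in Section~\ref{Sec: relation}. Table~\ref{tab: notations} lists the notation.

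\section{Model and Concept}
\label{Sec: setting}
The model and all standing assumptions are those of \cite{RTE26}. In the game $G$, each player $i \in \mathcal N = \{1,\dots,N\}$ picks a strategy from a compact interval $\mathcal A_i \subset \mathbb R$. We set $\mathcal A := \prod_j \mathcal A_j$ and $\mathcal A_{-i} := \prod_{j \neq i} \mathcal A_j$. Her utility $u_i: \mathcal A \to \mathbb R$ is continuous, and concave in her own strategy. A nonempty, convex and compact \textit{coupled constraint} $\mathcal L \subseteq \mathcal A$ restricts her to
\begin{equation}
\label{equ: sections}
    L_i(a_{-i}) := \{a_i \in \mathcal A_i \mid (a_i,a_{-i}) \in \mathcal L\},
\end{equation}
which is a possibly empty interval. She also has an \textit{individual constraint} $C_i(a_{-i}) \subseteq L_i(a_{-i})$. This set may be empty and need not be closed.

\subsection{\texorpdfstring{$\psi$}{psi}-penalized game}
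The \textit{penalty function} $\psi_i: \mathcal A \to \mathbb R_{\geq 0}$ of player $i$ is continuous, convex in her own strategy, and satisfies
\begin{equation}
\label{equ: psi}
    \psi_i(a) = 0 \iff a_i \in \overline{C_i(a_{-i})}.
\end{equation}
For $\rho > 0$, the \textit{$\psi$-penalized game} $G_\rho$ has the utilities $u_i - \rho\psi_i$ and keeps only the coupled constraint. A GNE of $G_\rho$ is thus a profile $a \in \mathcal L$ such that each $a_i$ maximizes $u_i(\cdot,a_{-i}) - \rho\psi_i(\cdot,a_{-i})$ on $L_i(a_{-i})$.

\subsection{\texorpdfstring{$\psi$}{psi}-penalized solution concept}
We fix positive parameters $\rho_n \to \infty$.
\begin{definition}[\cite{RTE26}]
\label{Def: solution}
    A profile $a^*$ is a $\psi$-penalized solution of $G$ if one can choose a GNE of each game $G_{\rho_n}$ so that a subsequence of these equilibria converges to $a^*$.
\end{definition}
By Theorem~1 in \cite{Ros65}, a game with a nonempty, convex and compact coupled constraint has a GNE whenever each utility is continuous and concave in the player's own strategy. This covers every $G_{\rho_n}$, so $\psi$-penalized solutions exist by compactness of $\mathcal L$, as observed in \cite{RTE26}. The proof of the main theorem does not use this fact.

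\section{Main Results}
\label{Sec: main}
In this section, we relate a $\psi$-penalized solution $a^*$ to the following problem of player $i$:
\begin{equation}
\label{Prob: max_over_min}
    \begin{aligned}
        &\max_{a_i} u_i(a_i, a_{-i}^*) \\
        &~\text{s.t. } a_i \in \argmin_{b \in L_i(a_{-i}^*)} \psi_i(b, a_{-i}^*).
    \end{aligned}
\end{equation}
Section~\ref{Sec: necessary} gives the new proof of the main theorem. For completeness, Section~\ref{Sec: sufficient} recalls its partial converse.

We use \textit{lower semi-continuity} (l.s.c.) only through its definition, recalled in the Appendix: if a correspondence $D$ is l.s.c.\ at $y$ and $y_n \to y$, then an open set that meets $D(y)$ also meets $D(y_n)$ for all large $n$.

\subsection{\texorpdfstring{$\psi$}{psi}-penalized solutions solve problem \texorpdfstring{\eqref{Prob: max_over_min}}{(3)}}
\label{Sec: necessary}
\begin{theorem}[Theorem 2 in \cite{RTE26}]
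\label{Th: main}
    In the model of Section~\ref{Sec: setting}, let $i$ be a player such that
    \begin{itemize}
        \item[(i)] the correspondence $L_i$ is l.s.c.,
        \item[(ii)] $C_i$ is l.s.c.\ at every $a_{-i}$ for which $C_i(a_{-i})$ is not a singleton,
        \item[(iii)] each function $\psi_i(\cdot,a_{-i})$ is strictly convex on $L_i(a_{-i}) \setminus C_i(a_{-i})$.
    \end{itemize}
    Then $a_i^*$ solves problem~\eqref{Prob: max_over_min} for every $\psi$-penalized solution $a^*$ of $G$.
\end{theorem}
\begin{proof}
    We drop the index $i$ and write $(x,y) := (a_i^*,a_{-i}^*)$. After passing to a subsequence, there are GNEs $(x_n,y_n)$ of $G_{\rho_n}$ converging to $(x,y)$, and $x \in L(y)$ because $\mathcal L$ is closed. By convexity,
    \begin{equation*}
        S := \{ b \in L(y) \mid \psi(b,y) \leq \psi(x,y) \}
    \end{equation*}
    is an interval containing $x$. We show that every $b \in S$ satisfies
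    \begin{equation}
    \label{equ: goal}
        \psi(b,y) = \psi(x,y) \qquad \text{and} \qquad u(b,y) \leq u(x,y).
    \end{equation}
    This is the theorem: the equality says that $S = \argmin_{L(y)} \psi(\cdot,y)$, and the inequality that $x$ maximizes $u(\cdot,y)$ on $S$. Every point of $S$ other than $x$ is a limit of interior points of $S$, so by continuity it suffices to consider $b \in \interior S$. Such a point cuts $\interior S$ into two nonempty open intervals, $U_-$ on its left and $U_+$ on its right.

    The set $L(y)$ meets $U_-$ and $U_+$. By (i), so does $L(y_n)$ for large $n$. Being an interval, $L(y_n)$ then contains $b$, and the equilibrium property gives
    \begin{equation}
    \label{equ: test}
        u(b,y_n) - \rho_n \psi(b,y_n) \leq u(x_n,y_n) - \rho_n \psi(x_n,y_n).
    \end{equation}
    Dividing by $\rho_n$ and letting $n \to \infty$ yields $\psi(b,y) \geq \psi(x,y)$. As $b \in S$, the equality in \eqref{equ: goal} follows.

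    Since $b \in \interior S$ was arbitrary, $\psi(\cdot,y)$ is constant on $\interior S$. By (iii), neither $U_-$ nor $U_+$ can therefore lie in $L(y) \setminus C(y)$, i.e., $C(y)$ meets both. In particular, $C(y)$ is not a singleton, so by (ii) the set $C(y_n)$ meets both for large $n$. The nonnegative convex function $\psi(\cdot,y_n)$ then has a zero on each side of $b$, and hence vanishes at $b$. Now \eqref{equ: test} gives $u(b,y_n) \leq u(x_n,y_n)$, and letting $n \to \infty$ proves the inequality in \eqref{equ: goal}.
\end{proof}

\begin{remark}
    The proof needs less than is assumed. Conditions (i)--(iii) are used only at $a_{-i}^*$, and (iii) only to rule out an open interval in $L_i(a_{-i}^*) \setminus C_i(a_{-i}^*)$ on which the penalty is constant. Of \eqref{equ: psi}, we use only that feasible strategies have zero penalty. Quasi-convexity of $\psi_i$ in $a_i$ can replace convexity, and the concavity of $u_i$ plays no role. These relaxations concern Theorem~\ref{Th: main} alone, not the existence of solutions.
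\end{remark}

\subsection{The converse under exact penalization}
\label{Sec: sufficient}
A profile may solve problem~\eqref{Prob: max_over_min} for all players without being a $\psi$-penalized solution (see Section~3.2 in \cite{RTE26}). The following growth conditions exclude this. We claim no novelty here: the proof is that of \cite{RTE26} in condensed form, an instance of the classical exact penalty estimate (see Proposition~2.4.3 in \cite{Cla83}, and \cite{BP18} for games).
\begin{theorem}[Theorem 3 in \cite{RTE26}]
\label{Th: converse}
    In the model of Section~\ref{Sec: setting}, let $a^* \in \mathcal L$ solve problem~\eqref{Prob: max_over_min} for every player. Suppose that, for some $\alpha_u,\alpha_\psi > 0$, all $i \in \mathcal N$ and all $b \in L_i(a_{-i}^*)$, the differences $\Delta u := u_i(b,a_{-i}^*) - u_i(a^*)$ and $\Delta\psi := \psi_i(b,a_{-i}^*) - \psi_i(a^*)$ satisfy
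    \begin{itemize}
        \item[(a)] $|\Delta u| \leq \alpha_u |b - a_i^*|$,
        \item[(b)] $\Delta\psi = 0$ or $|\Delta\psi| \geq \alpha_\psi |b - a_i^*|$.
    \end{itemize}
    Then $a^*$ is a $\psi$-penalized solution of $G$.
\end{theorem}
\begin{proof}
    As $a_i^*$ solves \eqref{Prob: max_over_min}, either $\Delta\psi = 0$ and $\Delta u \leq 0$, or $\Delta\psi > 0$. In the second case, (a) and (b) give $\Delta u \leq (\alpha_u/\alpha_\psi)\Delta\psi$. Thus $\Delta u \leq \rho_n \Delta\psi$ in both cases once $\rho_n \geq \alpha_u/\alpha_\psi$, i.e., $a^*$ is a GNE of $G_{\rho_n}$ for all large $n$. For the finitely many other $n$ we choose any GNE, which exists by Rosen's theorem stated in Section~\ref{Sec: setting}.
\end{proof}

\section{Example}
\label{Sec: example}
The following game shows why the deviation $b$ is taken in the interior of $S$. Two players with $\mathcal A_1 = \mathcal A_2 = [0,1]$ share the constraint $a_1 + a_2 \leq 1$, and
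\begin{align*}
    u_1(a) &= -(a_1 - \tfrac12)^2, & C_1(a_2) &= [0,1-a_2], & \psi_1(a) &= \max(0,a_1+a_2-1), \\
    u_2(a) &= 2a_2, & C_2(a_1) &= \emptyset, & \psi_2(a) &= 1 + a_2^2.
\end{align*}
Conditions (i)--(iii) hold for both players. For $\rho_n = n+2$, the profile $(1/2, 1/\rho_n)$ is a GNE of $G_{\rho_n}$, so $(1/2,0)$ is a $\psi$-penalized solution. For player~2, who is never feasible, $S = \{0\}$ and \eqref{equ: goal} is trivial. For player~1, we have $S = [0,1]$, while her admissible deviations in the $n$-th equilibrium form the interval $[0,1-1/\rho_n]$. Every interior point of $S$ is eventually admissible. The endpoint $1$ never is, and it is reached only by continuity.

\section{Relation to other proofs}
\label{Sec: relation}
We now specify which steps of the original proof disappear and which ideas are taken from earlier work.

\subsection{The original proof}
The proof in \cite{RTE26} first shows by contradiction that $a_i^*$ minimizes the penalty (Lemma~1 there). For this, it selects a convergent sequence of deviations in $L_i$, using the sequential characterization of l.s.c.\ correspondences from \cite{Hog73} (Lemma~2 there). It then identifies the set of minimizers in three separate cases for $C_i$. In the last case, it shows that the closure of an l.s.c.\ correspondence is l.s.c.\ (Lemma~3 there), selects a second sequence of deviations in $\overline{C_i}$, and applies the equilibrium property again.

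Our proof uses none of the three lemmas. The constant $b$ replaces both sequences of deviations, so nothing has to be selected and the equilibrium property is applied once, in \eqref{equ: test}. Working with $S$ removes the three cases: as soon as $S$ has an interior point, $C_i(a_{-i}^*)$ is forced to contain two points. The correspondence $\overline{C_i}$ never appears. Lemma~1 of \cite{RTE26} is obtained along the way, since the equality in \eqref{equ: goal} uses (i) but neither (ii) nor (iii).

\subsection{Penalty methods and convex-valued correspondences}
The two limits taken in \eqref{equ: test}, one after dividing by $\rho_n$ and one after discarding a nonnegative penalty, are standard for penalty methods, and both occur in \cite{RTE26}. The persistence of interior points under l.s.c.\ convex-valued correspondences is also well known (see \cite{Klo91} and Theorem~5.9 in \cite{RW98}). Similarly, a fixed strictly feasible strategy is used in \cite{KS16} on the way to an error bound for generalized games. We rely on none of these results, because on the real line it is enough that an interval with points on both sides of $b$ contains $b$. Our contribution is to apply this idea to the set $S$, where the same deviation serves for both the penalty and the utility.

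\section{Future Works}
Our argument uses the standing assumption of \cite{RTE26} that strategies are scalar, whereas the original argument does not depend on the dimension. For vector strategies, the sets $L_i(a_{-i})$ may have empty interior and a fixed deviation need not stay admissible, so our proof does not carry over unchanged. We also leave open the question, raised in \cite{RTE26}, of finding a converse to Theorem~\ref{Th: main} that does not pass through exact penalization.

\appendix
\section*{Appendix}
Lower semi-continuity is meant in the sense of \cite{Ber63}, as it is in \cite{RTE26}.
\begin{definition}
    A correspondence $D$ from $\mathcal A_{-i}$ to $\mathcal A_i$ is l.s.c.\ at $y$ if every open set that meets $D(y)$ also meets $D(y')$ for all $y'$ in some neighborhood of $y$. It is l.s.c.\ if this holds at every $y \in \mathcal A_{-i}$.
\end{definition}

\begin{table}[ht]
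    \centering
    \begin{tabular}{ll}
        \toprule
        $G$, $G_\rho$ & generalized game and its penalized version with parameter $\rho$ \\
        $\mathcal A_i$, $u_i$, $\psi_i$ & strategy interval, utility and penalty of player $i$ \\
        $\mathcal L$, $L_i$ & coupled constraint and its sections \eqref{equ: sections} \\
        $C_i$ & individual constraint of player $i$ \\
        $(x_n,y_n)$, $(x,y)$ & penalized equilibria and their limit, with player $i$ written first \\
        $S$ & strategies in $L_i(y)$ whose penalty is at most that of $x$ \\
        $\interior A$, $\overline A$ & interior and closure of a set $A$ in $\mathbb R$ \\
        \bottomrule
    \end{tabular}
    \caption{Notations}
    \label{tab: notations}
\end{table}

\end{document}
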